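# Exponential Separations in Order and Rank for Single-Layer Higher-Order Tensor Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that raising the order of a single-layer tensor cell by one can reduce its required width exponentially. Take $n$ independent Gaussian or uniform inputs, a fixed order $P$ and a fixed $\omega\ne0$. The function $\cos(\omega\sum_i x_i^{P+1})$ is approximated to any fixed accuracy by $O(n)$ units of order $P+1$. Capturing any fixed fraction of its variance takes $e^{\Omega(n)}$ units of order $P$, even with unbounded weights and a different arbitrary activation in each unit. The same lower bound holds at order $P+1$ if the tensor-train rank is below a small multiple of $n$.

These facts follow from a general correlation bound for smooth product functions, proved by making the method of shifted partial derivatives stable under $L^2$ error. We transfer the separations to noise-driven time series, for single-layer recurrent cells that place the current input in the tensor and forecast through an affine readout. The results do not cover stacked nonlinear layers or nonlinear decoders.

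## 1 Introduction

A basic question in modeling nonlinear dynamics is what multiplication buys. A standard recurrent unit applies its activation to a linear function of the state. A higher-order unit applies it to a polynomial. Both families are universal, so any advantage must lie in the number of units required.

Yu et al. (2017) introduced the Higher-Order Tensor RNN (HOT-RNN), whose units use polynomials of degree $P$ stored in tensor-train format. They regard the cell as a network with one hidden layer and argue that order and rank make it exponentially more expressive than a first-order cell. Their theorem is an upper bound on the approximation error, however, and a separation also needs a lower bound. The problem is therefore this: can a small cell of order $P+1$ compute a function that no cell of order $P$ and moderate width approximates, however its weights are chosen?

For $P=1$, depth-separation theorems give such functions. Their proofs use the special Fourier or harmonic structure of ridge functions, which is lost when level sets are curved. For larger $P$, one can bound the correlation between the target and a single unit. This controls a sum of units only if the output weights are bounded, since nearly identical units with huge weights can cancel and leave a function unlike any of them.

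In this work we solve the problem at every fixed order, with no restriction on the weights. Our contributions are the following.

- For a class of input laws that includes the Gaussian and uniform laws, we bound the correlation between an entire order-$P$ network and a smooth product $f(x_1)\cdots f(x_n)$. For Gaussian inputs this gives a dichotomy. Either $f$ is the exponential of a polynomial of degree at most $P$, or exponential width is necessary (Theorem 1).
- For arcsine-distributed inputs and a target of polynomially large frequency, we show that replacing order $Q$ by order $P<Q$ requires width $(Q/P)^n$, up to polynomial factors. Here the orders may grow with $n$ (Theorem 2).
- We derive exponential separations in order and in rank for direct forecasts of noise-driven dynamics by single-layer cells with affine readout. They hold for any number of lags and any length of history (Theorem 3).

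The first two results concern the transition function of a cell, as the approximation theorem of Yu et al. does. In the third, the efficient cell includes the current input in its tensor. The cell displayed by Yu et al. keeps the input outside the tensor, and on our series it needs exponential width at every order.

## 2 Related Work

**Recurrent neural networks.** Multiplicative recurrences appear in Giles et al. (1989) and Sutskever et al. (2011). Cohen et al. (2016) and Khrulkov et al. (2018) separate tensor formats by the ranks of their matricizations. Lizaire et al. (2024, 2026) study how rank and depth affect the functions that second-order RNNs represent. We study mean squared error, with an arbitrary nonlinearity applied to each polynomial.

**Lower bounds for one hidden layer.** For first-order units, Eldan and Shamir (2016) and Venturi et al. (2022) prove exponential bounds with unrestricted weights under particular heavy-tailed densities. Daniely (2017) and Safran et al. (2024) treat compact domains with exponentially bounded weights. Fan et al. (2020) use results of this kind to separate quadratic from linear units. The separation of order two from order one is thus known. Maiorov (1999) gives lower bounds for Sobolev balls, whose hard members need not have small representations at a higher order.

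On the Boolean cube, multiparty communication gives lower bounds against low-degree gates when the output weights are small (Babai et al., 1992; Håstad and Goldmann, 1991; Nisan, 1993). Much less is known for unrestricted linear combinations (Williams, 2018), and our results do not apply to the cube. We know of no earlier exponential $L^2$ separation between orders $P\ge2$ and $P+1$ with unrestricted weights.

**Tensor and rank methods.** Our dimension count is the method of shifted partial derivatives of Kayal (2012), which extends Nisan and Wigderson (1997) and was developed by Gupta et al. (2014). Kayal showed that writing $x_1\cdots x_n$ *exactly* as a sum of powers of bounded-degree polynomials takes exponentially many terms. That argument uses the rank of a matrix and by itself tolerates no constant error. Low-rank approximation was used for network lower bounds by Zweig and Bruna (2022), and the trace–rank inequality that we apply is standard (Alon, 2009). The new step is a choice of shifted derivatives and test functions for which the target is a top singular vector of the resulting linear map.

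## 3 Higher-Order Tensor Cells

A cell with $H$ units, $L$ lags and order $P$ computes

$$
[\mathbf h_t]_\alpha=\phi\big(W_\alpha\mathbf x_t+\langle\mathcal W_\alpha,\mathbf s^{\otimes P}\rangle\big),\qquad \alpha=1,\dots,H .
$$

We call the cell *hidden-only* if $\mathbf s=[1,\mathbf h_{t-1},\dots,\mathbf h_{t-L}]$, which is the form displayed by Yu et al. We call it *full* if $\mathbf s$ also contains $\mathbf x_t$. In the LSTM version, each unit has four such pre-activations, combined coordinatewise with its previous memory.

The cell has tensor-train rank at most $R$ if each $\langle\mathcal W_\alpha,\mathbf s^{\otimes P}\rangle$ is a matrix product $G_1(\mathbf s)\cdots G_P(\mathbf s)$. The entries of the factors are linear in $\mathbf s$, the outer dimensions are $1$, and the inner dimensions are at most $R$.

### 3.1 Networks of Order $P$

Let $\mu$ be a probability measure on $\mathbb R$. Norms and inner products are those of complex $L^2(\mu)$ or $L^2(\mu^n)$, and are linear in the first argument. We write $f^{\otimes n}(\mathbf x)=f(x_1)\cdots f(x_n)$.

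Let $\mathcal N(H,P,\kappa)$ be the set of functions

$$
F(\mathbf x)=\sum_{h=1}^H g_h\big(p_{h1}(\mathbf x),\dots,p_{h\kappa}(\mathbf x)\big),\qquad \mathbf x\in\mathbb R^n . \tag{1}
$$

Here the $p_{hl}$ are real polynomials of degree at most $P$, and the $g_h:\mathbb R^\kappa\to\mathbb C$ are Borel functions. The only further requirement is that each summand lie in $L^2(\mu^n)$. Output weights and biases are absorbed into the $g_h$. An ordinary unit has $\kappa=1$ and an LSTM unit has $\kappa=4$.

### 3.2 Input Distributions

We call $\mu$ *regular* if it has finite moments of all orders and a density $w$ with the following property. There is a nonzero real polynomial $\beta$ such that $\beta w$ is locally absolutely continuous on $\mathbb R$ and

$$
(\beta w)'=-\zeta w\quad\text{almost everywhere},
$$

where $\zeta$ is real and smooth, and $\zeta$ and all its derivatives have polynomial growth.

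Gaussian laws are regular with $\beta=1$. The uniform and beta laws on $[-1,1]$ are regular with $\beta=1-x^2$.

A smooth function $f:\mathbb R\to\mathbb C$ is *tame* if $x^kf^{(j)}\in L^2(\mu)$ for all $j,k\ge0$.

## 4 Approximation Lower Bounds for Tensor Cells

The main theorem says that each unit can account for only an exponentially small part of a product target, whatever cancellations occur between units.

**Theorem 1 (Correlation bound).** *Let $\mu$ be regular, let $P\ge1$, and put $d=\deg\beta+P-1$. Let $f$ be tame with $\|f\|=1$, and suppose that*

$$
\beta f'\ne rf\ \text{ in }L^2(\mu)\quad\text{for every complex polynomial }r\text{ of degree at most }d. \tag{2}
$$

*Then there is $c=c(\mu,f,P)>0$ such that, for all $n,H,\kappa\ge1$ and all $F\in\mathcal N(H,P,\kappa)$,*

$$
|\langle F,f^{\otimes n}\rangle|^2\le H\,2^\kappa e^{-cn}\,\|F\|^2 .
$$

*In particular, $\|f^{\otimes n}-F\|^2\ge1-H2^\kappa e^{-cn}$.*

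**Remarks.** For Gaussian $\mu$, condition (2) fails exactly when $f=e^{p}$ for a complex polynomial $p$ of degree at most $P$. In that case $f^{\otimes n}$ is a single unit with $\kappa=2$, so the condition cannot be weakened. For every regular $\mu$, it holds for $f=e^{i\omega x^Q}$ whenever $Q>P$ and $\omega\ne0$. Indeed, $\beta f'/f$ is then a polynomial of degree greater than $d$.

The bound remains exponential when $\kappa$ is a small multiple of $n$. This is the source of the rank separation in Section 5.

Exponential width is also sufficient for Gaussian or uniform $\mu$. In the Hermite or Legendre expansion of a tame $f$, the degree has finite mean under the squared coefficients. By Markov's inequality, $f^{\otimes n}$ is within any fixed error of a polynomial of degree $O(n)$. Such polynomials are spanned by $2^{O(n)}$ powers of affine forms.

*Proof sketch.* The full proof is in Appendix A.1. Differentiating a unit $g(p)$ produces a factor of degree $P-1$. Therefore, if we apply many derivatives and polynomial multipliers to a network, the results span a space of controlled dimension, regardless of the weights. Under (2), differentiating $f$ produces a direction that multipliers of the same degree cannot supply. We encode this surplus in a linear map from functions of one variable to small matrices. A weighted trace of the matrix recovers the correlation with $f$, and the map attains its norm at $f$. Both properties survive tensor powers, and the surplus compounds over the $n$ coordinates.

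The constant $c$ in Theorem 1 depends on $P$ and can be small. At higher frequency we obtain an explicit exponent. Let $T_Q$ be the Chebyshev polynomial of degree $Q$. The arcsine law is the law of $\cos\theta$ for a uniform angle $\theta$.

**Theorem 2 (Explicit exponent).** *Let $\mu$ be the arcsine law, let $1\le P<Q$, and put $K=4n^2Q$. For $\omega\ge200K^7$, let $f_n(\mathbf x)=\exp(i\omega\sum_iT_Q(x_i))$. Every $F\in\mathcal N(H,P,\kappa)$ satisfies*

$$
|\langle F,f_n\rangle|\le\left(\frac{200K^7}{\omega}+4\sqrt{H(K+1)^\kappa\,(P/Q)^n}\right)\|F\| .
$$

**Remarks.** Since $T_Q$ is a product of $Q$ real affine forms, the phase of $f_n$ has order $Q$ and rank at most $n$. Take $\omega=200K^8$ and fix $\kappa$. Any constant correlation then requires $H\ge(Q/P)^n/\mathrm{poly}(n,Q)$ for large $n$. For $Q=P+1$, this is superpolynomial whenever $P=o(n/\log n)$. The proof is in Appendix A.2.

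## 5 Forecasting Bound

A recurrent network can use its history for long computations. We now show that this does not compensate for low order when the dynamics are driven by noise. Fix a horizon $\tau\ge1$ and consider

$$
\mathbf x_t=\mathbf a_t+\boldsymbol\xi_t\in\mathbb R^n,\qquad y_{t+\tau}=\cos\Big(\omega\sum_{i=1}^n x_{t,i}^{\,P+1}\Big). \tag{3}
$$

The drift $\mathbf a_t$ is any measurable function of the history before time $t$. The noise $\boldsymbol\xi_t\sim\mu^n$ is independent of that history, which includes all initial values.

A single-layer cell reads $(\mathbf x_t,y_t)$ and outputs a forecast $\hat y_{t+\tau}$ that is an affine function of $\mathbf h_t$. Its activations are real, measurable and of polynomial growth. Its weights and its number of lags are arbitrary.

**Theorem 3 (Order and rank separations).** *Let $\mu$ be regular, $P\ge1$ and $\omega\ne0$. There is $c=c(\mu,P,\omega)>0$ such that the risk $\mathcal E=\mathbb E(y_{t+\tau}-\hat y_{t+\tau})^2$ has the following properties, for all $n,t,\tau$ and every drift.*

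1. *Every full cell of order at most $P$, and every hidden-only cell of any order, has $\mathcal E\ge\frac12-64He^{-cn}$.*
2. *Every full cell of order at most $2P$ and rank at most $R$ has $\mathcal E\ge\frac12-2^{8R+6}He^{-cn}$.*
3. *Suppose $\mathbb E|x_{t,i}|^{P+1}\le B$ for all $t,i$, and let $0<\varepsilon<1$. Some full cell of order $P+1$ and rank at most $n+1$, with $O(1+|\omega|Bn\varepsilon^{-3/2})$ tanh or ReLU units, has $\mathcal E\le\varepsilon$.*

*Parts 1 and 2 include the LSTM versions. The zero forecast has risk within $e^{-cn}$ of $\frac12$.*

Taking $\mathbf a_t=0$ gives the statements about $\cos(\omega\sum_ix_i^{P+1})$ in the abstract.

*Proof.* Condition on the history before time $t$. This fixes $\mathbf a_t$, $y_t$ and all earlier hidden states, so the forecast is a real function $F$ of $\boldsymbol\xi=\boldsymbol\xi_t$.

In part 1, every pre-activation has degree at most $P$ in $\boldsymbol\xi$. Hence $F\in\mathcal N(H,P,\kappa)$ with $\kappa\le4$.

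In part 2, we may assume that the order exceeds $P$. Cut each tensor train after its $P$-th factor. The pre-activation becomes an affine function plus $\sum_{j\le R}u_jv_j$, where all $u_j,v_j$ have degree at most $P$. It is thus a function of $2R+1$ polynomials of degree at most $P$. Hence $F\in\mathcal N(H,P,\kappa)$ with $\kappa\le8R+4$.

Let $f(\xi)=e^{i\omega\xi^{P+1}}$. Expanding the powers in (3) gives

$$
y:=y_{t+\tau}=\operatorname{Re}\big(e^{ip(\boldsymbol\xi)}f^{\otimes n}(\boldsymbol\xi)\big),
$$

where $p$ is a real polynomial of degree at most $P$ that depends on $\mathbf a_t$. The function $Fe^{-ip}$ belongs to $\mathcal N(H,P,\kappa+1)$ and has the same norm as $F$. Theorem 1 gives

$$
\langle F,y\rangle^2\le|\langle Fe^{-ip},f^{\otimes n}\rangle|^2\le\eta\|F\|^2,\qquad \eta=H2^{\kappa+1}e^{-c_1n}.
$$

Consequently,

$$
\|y-F\|^2\ge\|y\|^2-2\sqrt\eta\,\|F\|+\|F\|^2\ge\|y\|^2-\eta .
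$$

Also, $\|y\|^2=\frac12+\frac12\operatorname{Re}\langle e^{-2ip},(f^2)^{\otimes n}\rangle$. Applying Theorem 1 to $f^2$ and the single unit $e^{-2ip}$ shows that $\|y\|^2$ is within $e^{-c_2n/2}$ of $\frac12$.

Put $c=\min(c_1,c_2/2)$, which does not depend on the history. The conditional risk is at least $\frac12-H2^{\kappa+2}e^{-cn}$. Averaging over the history proves parts 1 and 2 and the last assertion.

For part 3, put $z=\omega\sum_ix_{t,i}^{P+1}$. Every affine function of $z$ is a sum of $n+1$ products of $P+1$ affine forms, so it has rank at most $n+1$. With $A=18|\omega|Bn/\varepsilon$, Markov's inequality gives $\Pr(|z|>A)\le\varepsilon/18$.

There is an affine combination of $O(1+A/\sqrt\varepsilon)$ units in $z$ that is within $\sqrt{\varepsilon/2}$ of $\cos z$ on $[-A,A]$ and is bounded by $2$ everywhere. For ReLU, use piecewise linear interpolation, extended by constants. For tanh, use a staircase and replace each jump by a sufficiently steep tanh. The risk is at most $\varepsilon/2+9\varepsilon/18=\varepsilon$. ∎

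## 6 Examples

Errors in this section are relative $L^2$ errors.

**Genz functions.** Yu et al. use one-dimensional Genz functions as benchmarks. Theorem 1 determines the order needed by the four smooth multivariate families of Genz (1984). Take uniform inputs on $[-1,1]^n$ and the same fixed parameters in every coordinate, so that $d=P+1$.

- The oscillatory and corner-peak functions depend on one linear form. Each is a single first-order unit.
- The Gaussian function $\prod_ie^{-a(x_i-u)^2}$, with $a>0$, is a single second-order unit. Here $\beta f'/f$ is cubic, so first-order networks need exponential width.
- For the product peak $\prod_i(a+(x_i-u)^2)^{-1}$, with $a>0$, the ratio $\beta f'/f$ has nonreal poles. It therefore needs exponential width at every fixed order. Yet it is the reciprocal of a tensor train of order $2n$ and rank two.

**The monomial.** For standard Gaussian or uniform inputs, $f\propto x$ satisfies (2), because $\beta(0)\ne0$. Thus the rank-one train $x_1\cdots x_n$ needs exponential width at every fixed order. For fixed degree, this extends Kayal's theorem from exact sums of powers to approximation with arbitrary activations.

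**Sums of Gaussians.** Let $\psi$ be a Schwartz function on $\mathbb R$ of unit Lebesgue $L^2$ norm that is not the exponential of a quadratic. Let $w$ be the standard Gaussian density, and apply Theorem 1 to $f=\psi/\sqrt w$ with $P=\kappa=2$. It follows that every unit-norm linear combination of $H$ square-integrable complex Gaussians on $\mathbb R^n$ has squared overlap at most $4He^{-cn}$ with $\psi^{\otimes n}$. The covariances and coefficients are unrestricted. In the language of quantum optics (Hahn et al., 2024), the approximate Gaussian rank of $\psi^{\otimes n}$ is exponential in $n$.

## 7 Discussion

We have shown that each additional order can save an exponential factor in the width of a single-layer tensor cell, and that lowering the tensor-train rank by a sufficiently large constant factor can cost as much. Neither loss can be repaired by larger weights or other activations. On the series (3), it cannot be repaired by longer memory either.

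The restriction to one nonlinear layer is necessary for our cosine targets. A first-order network of polynomial size can approximate the powers $x_i^{P+1}$ in one layer and the cosine in a second. Theorem 3 therefore concerns forecasts read directly from the current state. It does not separate hidden-only cells from standard RNNs as sequence models. That question remains open, as do lower bounds for long closed-loop rollouts of noise-free dynamics.

## Appendix A

Two facts are used in both proofs.

First, we may assume that every $g_h$ in (1) is smooth and compactly supported. Such functions are dense in $L^2$ of the law of $\mathbf p_h=(p_{h1},\dots,p_{h\kappa})$, and the inequalities to be proved are preserved under $L^2$ limits. Then $F$ is smooth, and all its derivatives have polynomial growth.

Second, every square matrix satisfies

$$
|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\;\|M\|_{\mathrm{HS}}, \tag{4}
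$$

where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. This follows from Cauchy–Schwarz applied to the nonzero singular values.

### A.1 Proof of Theorem 1

For tame $u,v$, the function $\beta wu\bar v$ is integrable and has an integrable derivative. That derivative therefore integrates to zero, which gives

$$
\langle\beta u',v\rangle=\langle u,\zeta v-\beta v'\rangle .
$$

Thus $\beta\partial$ and its formal adjoint both preserve tame functions, as does multiplication by a polynomial. Below, a star denotes the formal adjoint.

Put $J=d+1$. The functions

$$
f,\ xf,\ \dots,\ x^df,\ \beta f'
$$

are linearly independent in $L^2(\mu)$, because $\mu$ has a density and (2) holds. Gram–Schmidt, in this order, gives operators $A_0=I,A_1,\dots,A_J$ such that the functions $u_j=A_jf$ are orthonormal. For $j\le d$, the operator $A_j$ is multiplication by a polynomial of degree $j$. The operator $A_J$ is a multiple of $\beta\partial$ plus a polynomial of degree at most $d$.

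For a parameter $0<\rho\le1/16$, set

$$
\lambda_j=\rho^j\quad(0\le j\le d),\qquad \lambda_J=\rho^{d+1/2},\qquad Z=\sum_{j=0}^J\lambda_j .
$$

**Lemma 4 (Test functions).** *There are constants $c_0=0,c_1,\dots,c_J$ and tame functions $v_0,\dots,v_J$ such that the operators $D_j=A_j-c_jI$ satisfy*

$$
\langle D_jf,v_k\rangle=\delta_{jk},\qquad \sum_{j=0}^J\lambda_jD_j^*v_j=Zf. \tag{5}
$$

*As $\rho\to0$, all norms $\|D_j^*v_k\|$ stay bounded and $\|v_0-Zf\|\to0$.*

*Proof.* For $j\ge1$, define

$$
c_j=-\frac1{1-\lambda_j}\sum_{k=1}^J\lambda_k\langle A_ku_j,u_k\rangle,\qquad v_j=u_j,
$$

and put

$$
v_0=Zf-\sum_{k=1}^J\lambda_kD_k^*u_k .
$$

The second identity in (5) holds by the definition of $v_0$.

For $k\ge1$, the first identity follows from $D_jf=u_j-c_jf$ and orthonormality. For $k=0$, we have

$$
\langle f,v_0\rangle=Z-\sum_{k\ge1}\lambda_k\langle D_kf,u_k\rangle=1,
$$

and for $j\ge1$,

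$$
\langle u_j,v_0\rangle=-\sum_{k\ge1}\lambda_k\langle A_ku_j,u_k\rangle+\lambda_jc_j=c_j .
$$

Hence $\langle D_jf,v_0\rangle=c_j-c_j=0$ for $j\ge1$.

Finally, $\lambda_k\le\sqrt\rho$ for $k\ge1$, so $c_j=O(\sqrt\rho)$. Each $D_j^*v_k$ is a combination, with bounded coefficients, of finitely many tame functions that do not depend on $\rho$. The coefficients of $v_0-Zf$ are $O(\sqrt\rho)$. ∎

Define a linear map $M$ from $L^2(\mu)$ to $(J+1)\times(J+1)$ matrices by

$$
M(G)_{jk}=(\lambda_j\lambda_k)^{1/4}\,\langle G,D_j^*v_k\rangle ,
$$

and let $\Lambda=\operatorname{diag}(\sqrt{\lambda_j})$. The identities (5) say that

$$
M(f)=\Lambda,\qquad \langle M(G),\Lambda\rangle_{\mathrm{HS}}=Z\langle G,f\rangle . \tag{6}
$$

**Lemma 5 (Norm).** *If $\rho$ is small enough, then $\|M(G)\|_{\mathrm{HS}}^2\le Z\|G\|^2$ for all $G\in L^2(\mu)$.*

*Proof.* Let $G_0\perp f$. The entry $M(G_0)_{00}=\langle G_0,v_0-Zf\rangle$ is $o(1)\|G_0\|$ by Lemma 4. Every other entry is $O(\rho^{1/8})\|G_0\|$. These estimates are uniform in $G_0$. For small $\rho$ we therefore have

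$$
\|M(G_0)\|_{\mathrm{HS}}^2\le\|G_0\|^2\le Z\|G_0\|^2 .
$$

By (6), $M(G_0)$ is orthogonal to $M(f)=\Lambda$, and $\|\Lambda\|_{\mathrm{HS}}^2=Z$. Write $G=\langle G,f\rangle f+G_0$ and apply Pythagoras. ∎

Fix such a $\rho$. It depends only on $\mu$, $f$ and $P$.

We now pass to $n$ variables. For $\mathbf j\in\{0,\dots,J\}^n$, let $D_{\mathbf j}$ apply $D_{j_i}$ in the variable $x_i$ for each $i$. Put $v_{\mathbf j}=\prod_iv_{j_i}(x_i)$ and $\lambda_{\mathbf j}=\prod_i\lambda_{j_i}$. Let $\mathbf M=M^{\otimes n}(F)$. Integration by parts in each variable gives

$$
\mathbf M_{\mathbf j\mathbf k}=(\lambda_{\mathbf j}\lambda_{\mathbf k})^{1/4}\langle D_{\mathbf j}F,v_{\mathbf k}\rangle . \tag{7}
$$

Operator norms multiply under tensor products of Hilbert spaces. So Lemma 5 and (6) give

$$
\|\mathbf M\|_{\mathrm{HS}}^2\le Z^n\|F\|^2,\qquad \sum_{\mathbf j}\sqrt{\lambda_{\mathbf j}}\;\mathbf M_{\mathbf j\mathbf j}=Z^n\langle F,f^{\otimes n}\rangle . \tag{8}
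$$

Say that $\mathbf j$ has *type* $(m,\ell)$ if $\sum_i\min(j_i,d)=m$ and exactly $\ell$ of its entries equal $J$. In that case $\lambda_{\mathbf j}=\rho^{m+\ell/2}$. Let $\mathbf M^{m,\ell}$ be the principal submatrix of $\mathbf M$ on the indices of this type.

**Lemma 6 (Rank).** $\displaystyle\operatorname{rank}\mathbf M^{m,\ell}\le H\binom{n+m}{n}\binom{\kappa+\ell}{\kappa}$.

*Proof.* Let $V_{m,\ell}$ be the span of the functions

$$
\mathbf x^\gamma\,(\partial^\alpha g_h)(\mathbf p_h(\mathbf x)),\qquad |\gamma|\le m,\quad|\alpha|\le\ell,\quad h\le H .
$$

Its dimension is at most the stated bound, and $F\in V_{0,0}$.

For $j\le d$, the operator $D_j$ in any variable maps $V_{m,\ell}$ into $V_{m+j,\ell}$. By the chain rule, $D_J$ maps $V_{m,\ell}$ into $V_{m+d,\ell+1}$, since $\beta(x_i)\,\partial_ip_{hl}$ has degree at most $d$. So $D_{\mathbf j}F\in V_{m,\ell}$ for every $\mathbf j$ of type $(m,\ell)$. By (7), the corresponding rows lie in a linear image of $V_{m,\ell}$. ∎

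Split the sum in (8) by type. Apply (4) to each submatrix, and then apply Cauchy–Schwarz:

$$
\begin{aligned}
Z^{2n}|\langle F,f^{\otimes n}\rangle|^2
&\le\Big(\sum_{m,\ell}\rho^{m+\ell/2}\operatorname{rank}\mathbf M^{m,\ell}\Big)\Big(\sum_{m,\ell}\|\mathbf M^{m,\ell}\|_{\mathrm{HS}}^2\Big)\\
&\le H\,(1-\rho)^{-n-1}(1-\sqrt\rho)^{-\kappa-1}\,Z^n\|F\|^2 .
\end{aligned}
$$

The second line uses Lemma 6, the norm bound in (8), and the series $\sum_m\binom{n+m}{n}z^m=(1-z)^{-n-1}$.

Since $\rho\le1/16$ and $\kappa\ge1$,

$$
(1-\rho)^{-1}(1-\sqrt\rho)^{-\kappa-1}\le\tfrac{16}{15}\big(\tfrac43\big)^{\kappa+1}\le2^\kappa .
$$

Moreover,

$$
Z(1-\rho)=1+\rho^{d+1/2}\,(1-\sqrt\rho-\rho)>1 .
$$

The correlation bound follows with $c=\log\big(Z(1-\rho)\big)$. Writing $\eta=H2^\kappa e^{-cn}$, we also obtain

$$
\|f^{\otimes n}-F\|^2\ge1-2\sqrt\eta\,\|F\|+\|F\|^2\ge1-\eta . \qquad ∎
$$

### A.2 Proof of Theorem 2

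Substitute $x_i=\cos\theta_i$ and work on the torus with its uniform probability measure. Inner products are unchanged. Each $p_{hl}$ becomes a trigonometric polynomial whose frequencies satisfy $|\nu|_1\le P$.

**Operators in one variable.** Let $f=e^{i\omega\cos Q\theta}$ and $e_m=e^{im\theta}$. Let $S$ be multiplication by $\sin Q\theta$, and let $Y=\frac{i}{\omega Q}\frac{d}{d\theta}$. Both operators are symmetric, and

$$
Y(fv)=f\,(S+Y)v .
$$

For each integer $a$ with $|a|\le K$, we can write

$$
e^{iaQ\theta}=\Phi_a(\sin Q\theta)+\cos Q\theta\;\Psi_a(\sin Q\theta).
$$

Here $\Phi_a=i^aT_{|a|}$ and $\Psi_a=-i^{a+1}\operatorname{sgn}(a)\,U_{|a|-1}$, where $U_k$ is the Chebyshev polynomial of the second kind and $\Psi_0=0$. Both polynomials have degree at most $|a|$ and are bounded by $K$ on $[-1,1]$.

For $|m|\le KQ$, write $m=aQ+\gamma$ with $|a|\le|m|/Q$ and $|\gamma|<Q$. Define

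$$
D_m=e_\gamma\big(\Phi_a(Y)+\cos Q\theta\;\Psi_a(Y)\big).
$$

**Lemma 7.** *For $|m|,|m'|\le KQ$, we have $D_m^*(fe_{m'})=f\,(e_{m'-m}+r_{mm'})$. The remainder is a trigonometric polynomial of degree at most $3KQ$, and*

$$
\|r_{mm'}\|\le\epsilon:=48K^{9/2}Q^{1/2}/\omega .
$$

*Proof.* With bars denoting conjugation of coefficients,

$$
f^{-1}D_m^*(fe_{m'})=\bar\Phi_a(S+Y)\,e_{m'-\gamma}+\bar\Psi_a(S+Y)\big(\cos Q\theta\;e_{m'-\gamma}\big).
$$

Deleting $Y$ from the right side gives exactly $e_{m'-m}$.

All intermediate functions in both expressions lie in the space of trigonometric polynomials of degree at most $3KQ$. We may therefore compress $S$ and $Y$ to that space, whose dimension is at most $7KQ$. They become Hermitian matrices with $\|S\|\le1$ and $\|Y\|\le\delta:=3K/\omega\le K^{-2}$.

Let $q$ be $\bar\Phi_a$ or $\bar\Psi_a$. Markov's polynomial inequality gives $|q'|\le K^3$ on $[-1,1]$. By Chebyshev's growth bound, on $[-1-\delta,1+\delta]$ we have

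$$
|q'|\le K^3T_K(1+\delta)\le K^3\cosh\sqrt2<3K^3 .
$$

Compare matrix entries using an eigenbasis of $S+Y$ on the left and an eigenbasis of $S$ on the right. This gives

$$
\|q(S+Y)-q(S)\|_{\mathrm{HS}}\le3K^3\|Y\|_{\mathrm{HS}}\le3K^3\delta\sqrt{7KQ}.
$$

The two functions to which these operators are applied have norm at most one. So $\|r_{mm'}\|\le6K^3\delta\sqrt{7KQ}\le\epsilon$. ∎

**The matrix.** Let $N(r)$ be the number of $\nu\in\mathbb Z^n$ with $|\nu|_1\le r$, and put $N=N(KQ)$. For $|\mathbf m|_1,|\mathbf m'|_1\le KQ$, define

$$
\mathbf M_{\mathbf m\mathbf m'}=\langle D_{\mathbf m}F,f_ne_{\mathbf m'}\rangle,
$$

where $D_{\mathbf m}$ and $e_{\mathbf m'}$ are the corresponding tensor products. Put $G=F\bar f_n$, so that $\|G\|=\|F\|$ and $\hat G(0)=\langle F,f_n\rangle$.

On $\mathbb Z$, define $b(\nu)=\mathbf 1[\nu=0]+\epsilon\,\mathbf 1[|\nu|\le5KQ]$. Since $11nKQ\epsilon\le66K^7/\omega\le1/3$,

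$$
\eta:=\|b\|_1^n-1\le200K^7/\omega\le1 .
$$

The frequencies of $r_{mm'}$ lie within $5KQ$ of $m'-m$. So Lemma 7 gives

$$
\mathbf M_{\mathbf m\mathbf m'}=\sum_{\nu\in\mathbb Z^n}z_\nu\,\hat G(\mathbf m'-\mathbf m+\nu).
$$

The coefficients $z_\nu$ depend on $\mathbf m$ and $\mathbf m'$, and satisfy

$$
|z_\nu|\le\prod_ib(\nu_i),\qquad \sum_\nu\big|z_\nu-\mathbf 1[\nu=0]\big|\le\eta .
$$

By Minkowski's inequality and Parseval's identity, every row of $\mathbf M$ has Euclidean norm at most $2\|F\|$. Every diagonal entry is within $\eta\|F\|$ of $\langle F,f_n\rangle$. Hence (4) yields

$$
|\langle F,f_n\rangle|\le\Big(\eta+2\sqrt{\operatorname{rank}\mathbf M/N}\Big)\|F\| . \tag{9}
$$

**The rank.** Each $D_{\mathbf m}$ is a sum of derivatives of order at most $K$, multiplied by trigonometric polynomials with frequencies $|\nu|_1\le2nQ$. By the chain rule, $D_{\mathbf m}F$ lies in the span of the functions

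$$
e_\nu\cdot(\partial^\alpha g_h)(\mathbf p_h),\qquad |\nu|_1\le KP+2nQ,\quad|\alpha|\le K,\quad h\le H .
$$

Therefore $\operatorname{rank}\mathbf M\le H(K+1)^\kappa N(KP+2nQ)$.

Placing a unit cube at each lattice point shows that $N(r)$ lies between the volumes of the $\ell^1$ balls of radii $r-n/2$ and $r+n/2$. With $K=4n^2Q$ and $Q\ge2$, this gives

$$
\frac{N(KP+2nQ)}{N(KQ)}\le\Big(\frac PQ\Big)^n\left(\frac{1+3/(4n)}{1-1/(8n)}\right)^n\le3\Big(\frac PQ\Big)^n .
$$

Substituting into (9) proves the theorem. ∎
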